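# The Minimax Regret of Boosted Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what boosting can learn from logged bandit feedback. A booster is any algorithm that reaches its base class only through a weighted classification oracle. For every convex assumption relating an unknown ensemble to the rewards and the logging policy, we show that one function governs the minimax regret of boosters. This *boosting modulus* measures how much reward can be lost while the feedback stays nearly uncorrelated with the ensemble's score. Given $n$ examples and $e^d$ base predictors, a new algorithm attains the modulus at $d/n$ with polynomially many oracle calls. If scores have finite precision and are bounded away from $\pm1$, doing better takes exponentially many calls. The two bounds agree up to a factor in the sample size that is polynomial in $\ln n$ and the number of actions. It follows that weak learnability does not imply strong learnability off-policy: with two actions and edge $\gamma$, the best limiting regret is exactly $\frac{1-\gamma}{2}(\sqrt{1+\gamma}-\sqrt\gamma)^2$. We also show that no booster with subexponentially many calls can compete with softmax ensemble policies, and we obtain tight rates for noisy classification under partial coverage.

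## 1 INTRODUCTION

Boosting rests on a theorem: if a base learner beats random guessing under every reweighting of the data, then a few calls to it produce an accurate classifier (Schapire, 1990). London et al. (2023) brought boosting to off-policy learning, where the data record only the rewards of actions chosen by a logging policy. Their algorithm, BOPL, grows a softmax ensemble policy by optimizing an estimate of its reward, and it performs well in experiments. However, their analysis does not give an analog of Schapire's theorem. It bounds the excess empirical risk by its initial value times an exponential factor, and the same proof shows that this factor never falls below $1/e$.

This leaves the basic questions open. When can calls to a base learner turn logged data into a good policy? How much data does that take? Can optimizing a policy achieve something that regressing on rewards cannot? The answers depend on what is assumed about margins, noise and coverage, and such assumptions are usually studied one at a time.

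In this paper, we treat all convex assumptions at once. Suppose that a booster has sorted the contexts into groups and plays the best action for each group. If, within each group, the feedback is uncorrelated with the score of the unknown ensemble, then the members of that ensemble look like random predictors to the base learner. We define $\rho(\kappa)$ as the largest regret that can remain when the squared correlation, suitably normalized, is at most $\kappa$. Our main result is that

$$\text{minimax regret of boosting}\;\approx\;\rho\!\left(\frac{\ln|\mathcal H|}{n}\right),$$

where $\mathcal H$ is the base class. The factors hidden in the argument of $\rho$ depend only on $\ln n$ and the number of actions. They do not depend on the assumption, the margin, the noise level or the propensities. The formula therefore covers fast rates, slow rates, and assumptions under which regret never vanishes.

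Computing $\rho$ is a moment problem that involves neither the base class nor an algorithm, and we solve it in several cases. For example, suppose there are two actions and the optimal policy is a majority vote of three base predictors. The best regret that boosting can guarantee is then $1/9$, even with uniform logging, deterministic rewards and unlimited data.

## 2 RELATED WORK

Reductions from off-policy learning to classification compete with the best policy in the class given to the oracle (Beygelzimer and Langford, 2009). Agnostic boosting competes with mixtures of base predictors (Kalai and Kanade, 2009), and bandit boosting has been studied online for multiclass labels (Zhang et al., 2019). We allow the target policy to be a nonlinear function of an ensemble, and the rewards to be arbitrary.

The limits of boosting are known for several supervised models. Larsen and Ritzert (2022) settle the noiseless sample complexity. Kalai and Servedio (2003) and Diakonikolas et al. (2021) find error floors under random and Massart noise, using cryptographic assumptions and a weak learner that need only succeed on certain inputs. Our lower bound is unconditional and allows arbitrary queries to an exact optimizer.

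For halfspaces with a Euclidean margin, there are noise-tolerant algorithms (Chen et al., 2020; Chandrasekaran et al., 2024), an extension to bandits (Diakonikolas et al., 2024), and statistical query lower bounds (Chen et al., 2020; Diakonikolas et al., 2023). These algorithms feed hand-designed, reweighted gradients to an optimizer. We derive suitable gradients for every convex assumption.

Multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022) builds groups within which no base predictor is correlated with the label. Globus-Harris et al. (2023) characterize when this implies Bayes-optimal regression, which is the closest precedent for our modulus. Their theorem concerns one family of predictors, whereas ours bounds all boosters and determines their sample complexity.

We borrow three ideas. Describing minimax risk by a modulus goes back to Donoho and Liu (1991), and our use of duality resembles that of Lattimore and Szepesvári (2020) and Foster et al. (2021), whose characterizations are purely statistical. Hiding useful predictors among random ones was used by Okoroafor (2026) in an oracle lower bound for multicalibration. Finally, our algorithm calls the online learner of Buzaglo and Hazan (2026). As Okoroafor (2026) notes, that learner's regret bound does not shrink when the weights it receives are small. Overcoming this in our setting is the main algorithmic step.

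## 3 PRELIMINARIES

Let $\mathcal X$ be a finite set of contexts, whose size enters no bound, and let $\mathcal A$ be a set of $K\ge2$ actions. A *policy* maps each context to a distribution in $\Delta(\mathcal A)$. We observe $n\ge2$ independent examples. In each, a context $x$ is drawn from an unknown distribution $D$, an action $a$ is drawn from a known *logging policy* $\pi_0(x)$, and a reward $r\in[0,1]$ with mean $\mu_a(x)$ is recorded. We do not require $\pi_0$ to have full support.

Replacing $r$ by a coin flip with the same mean, we may take rewards to be binary. We call $O=(a,r)$ the *outcome*. It has $2K$ possible values.

### 3.1 Ensembles and Boosters

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X\times\mathcal A}$ be a class of *predictors* with $\ln|\mathcal H|\le d$, where $d\ge1$. An *ensemble* $f$ is a convex combination of predictors, and $f(x)\in[-1,1]^K$ is its *score* at $x$.

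The *base learner* takes arbitrary real weights $w(x,a)$ and returns a predictor maximizing $\sum_{x,a}w(x,a)h(x,a)$, with ties broken by a fixed rule. This is the weighted classification problem to which London et al. (2023) reduce BOPL.

A *booster with $Q$ calls* is any randomized algorithm that reads the data, calls the base learner at most $Q$ times, and outputs a policy. It may evaluate the returned predictors anywhere and combine them in any way, but it has no other access to $\mathcal H$.

### 3.2 Assumptions

Fix an ensemble $f$ that is unknown to the booster. The *type* of a context is
$$\theta(x)=(f(x),\mu(x),\pi_0(x)).$$
For a type $\theta=(f,\mu,p)$, we write $\theta[o]$ for the probability of outcome $o$. Thus $\theta[a,1]=p_a\mu_a$ and $\theta[a,0]=p_a(1-\mu_a)$.

An *assumption* is a nonempty convex set $\mathcal P$ of finitely supported distributions on types. An instance satisfies $\mathcal P$ if the law of $\theta(x)$, for $x\sim D$, belongs to $\mathcal P$. Any condition imposed on every context is an assumption. So is any collection of bounds on expectations, such as a bound on the fraction of contexts with small margin or on the average inverse propensity of the best action.

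Our main example is weak learnability. Call a type *$\gamma$-separated* if some optimal action $y$ has $f_y\ge\gamma$, and $f_a\le-\gamma$ for all $a\ne y$. By the minimax theorem, an ensemble that separates every context exists exactly when the $\pm1$ indicator of some optimal policy is weakly learnable. That is, under every distribution on $\mathcal X\times\mathcal A$, some predictor matches this indicator with probability at least $(1+\gamma)/2$ (Schapire and Freund, 2012).

A *benchmark* is a function $b(\theta)\in[0,1]$. The *regret* of a policy $\pi$ is
$$\mathbb E_{x\sim D}\big[b(\theta(x))-\langle\pi(x),\mu(x)\rangle\big].$$
Unless stated otherwise, $b(\theta)=\max_a\mu_a$. The *minimax regret* $\mathfrak M(n,d,Q)$ is the infimum, over boosters with $Q$ calls, of the worst expected regret over instances satisfying $\mathcal P$. An instance includes the class $\mathcal H$ and its base learner. The booster knows $\mathcal P$, $b$ and $d$.

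## 4 THE MINIMAX REGRET OF BOOSTING

### 4.1 The Boosting Modulus

Let $\theta=(f,\mu,p)$ have law $P$. A *signal* for $P$ is a finitely valued random variable $U$, jointly distributed with $\theta$, that determines $p$. It represents what a booster knows about a context. Given $(\theta,U)$, draw an outcome $O$ from $\theta[\cdot]$, and define
$$R(U)=\mathbb E\,b(\theta)-\mathbb E\max_a\mathbb E[\mu_a\mid U],\qquad \chi(U)=\mathbb E\,\big\|\mathbb E[f\mid U,O]-\mathbb E[f\mid U]\big\|_2^2 .$$
The first quantity is the regret of the best policy based on $U$. The second measures how far one outcome moves the conditional mean of the score.

**Definition 1.** The *boosting modulus* of $\mathcal P$ is
$$\rho(\kappa)=\sup\{R(U):\ U\text{ is a signal for some }P\in\mathcal P,\ \chi(U)\le\kappa\}.$$

The signal $U=\theta$ has $\chi(U)=0$, so $\rho$ is finite on $[0,\infty)$. It is nondecreasing. It is also concave, because we can mix two pairs $(P,U)$ by a coin flip and append the coin to the signal.

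Writing $\bar\mu_a=\mathbb E[\mu_a\mid U]$ and reading $0/0$ as $0$, Bayes' rule gives
$$\chi(U)=\mathbb E\sum_a\frac{p_a\,\|\mathrm{Cov}(f,\mu_a\mid U)\|_2^2}{\bar\mu_a(1-\bar\mu_a)}.\tag{1}$$

### 4.2 Deriving the Algorithm

We outline the derivation here and give the details in Appendix A. The algorithm forecasts the hidden score $f(x)$ and uses its forecasts as a signal. It never observes $f$. However, $f$ is a mixture of predictors, so an online learner with low regret against $\mathcal H$ also has low regret against $f$.

Let $m=\lceil\log_2n\rceil$. A *probe* $i$ consists of an outcome $o_i$ and a rate $q_i\in\{1,\frac12,\dots,2^{-m}\}$, so there are $I=2K(m+1)$ probes. Probe $i$ compares the examples that have outcome $o_i$ with a random $q_i$-fraction of all examples. It keeps its own forecast $F_i\in[-1,1]^K$, and we write $F=(F_i)_i$.

A *table* assigns to each pair $(p,F)$ an action distribution $\pi$ and vectors $\alpha_i,\beta_i\in[-1,1]^K$ for every probe. These take the place of BOPL's softmax and its gradient. With $z_i=\|\alpha_i\|_\infty+\|\beta_i\|_\infty$, define the *gain* and the *variance*
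$$G(\theta,F)=\sum_i\big\langle\theta[o_i]\alpha_i+q_i\beta_i,\ f-F_i\big\rangle,\qquad V(\theta,F)=\sum_i(\theta[o_i]+q_i)\,z_i^2 .$$
A minimax argument gives a table for which $\mathbb E[G-V]\le\varepsilon$ implies regret at most $\rho(48\varepsilon+8K^2/n)$.

It remains to find forecasts with $\mathbb E[G-V]$ of order $d/n$. A direct use of online learning gives only order $\sqrt{d/n}$, because the learner must be prepared for the largest weight it could receive.

We use a freedom that an offline learner has: it can defer a context. Each context has its own caps on the weights, which stay fixed during a stage. If the table asks for more than a cap allows, the round counts only fractionally for that context. A cap that is reached often is doubled for the next stage, and the variance already accumulated at that context pays for the doubling.

---

**Algorithm 1** Deferred Boosting

**Input:** a table; $J=2I(m+1)+1$ stages, each of $T=\lfloor n/J\rfloor$ rounds.

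1. Set the caps $s_i(x)=2^{-m}$ for all $i$ and $x$.
2. In each stage, start a new online forecaster (Lemma 2) for every probe $i$, cap $s\in\{2^{-m},\dots,1,2\}$ and action $a$. Then, in each round $t$ of the stage:
   - **(a)** For every $x$, let coordinate $a$ of $F_{t,i}(x)$ be the current prediction at $x$ of forecaster $(i,s_i(x),a)$. Read $\pi_t(x)$, $\alpha_{t,i}(x)$, $\beta_{t,i}(x)$ and $z_{t,i}(x)$ from the table entry $(\pi_0(x),F_t(x))$.
   - **(b)** For every $x$, with the sum running over all earlier rounds of all stages, set
   $$w_t(x)=\min\Big\{1,\ \min_i\frac{s_i(x)}{z_{t,i}(x)},\ T-\sum_{t'<t}w_{t'}(x)\Big\}.$$
   Probe $i$ *binds* at $x$ if $w_t(x)=s_i(x)/z_{t,i}(x)<1$.
   - **(c)** Read the next example $(x_t,O_t)$. For each $i$, draw $c_{t,i}\sim\mathrm{Bernoulli}(q_i)$ and set $g_{t,i}=\mathbf 1\{O_t=o_i\}\,\alpha_{t,i}(x_t)+c_{t,i}\,\beta_{t,i}(x_t)$.
   - **(d)** For each $i$ with $O_t=o_i$ or $c_{t,i}=1$, and each $a$, give forecaster $(i,s_i(x_t),a)$ the context $x_t$ with weight $w_t(x_t)\,g_{t,i,a}/s_i(x_t)$.
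3. After each stage, double every cap $s_i(x)$ for which probe $i$ has bound at $x$ in at least $T$ rounds since the cap was last set.
4. Output $\hat\pi(x)=\frac1T\sum_t w_t(x)\,\pi_t(x)$.

---

Steps that range over all $x$ only define functions. These can be evaluated at any context by replaying the stored ensembles, with no further calls to the base learner.

### 4.3 Analysis

The proofs of the next two theorems are in Appendices A and B.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every assumption $\mathcal P$, benchmark $b$, $n$ and $d$, there is a table with which Algorithm 1 makes at most $Q_n=n^2IK+1$ calls and, on every instance satisfying $\mathcal P$, has expected regret at most*
$$\rho\!\left(\frac{CK^6d\ln^{12}n}{n}\right).$$

Let $\Lambda_N=\{-1+2j/N:0\le j\le N\}$ be the set of possible averages of $N$ signs. For $Q\ge1$, let
$$\delta=4KN\sqrt Q\,e^{-d/(4K)}.$$

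**Theorem 2.** *Let $P$ be a finitely supported law whose scores have coordinates in $\Lambda_N\cap[-\zeta,\zeta]$, where $\zeta\le1$. Let $U$ be a signal for $P$ with*
$$\chi(U)\le\frac{(1-\zeta^2)\,d}{2Kn}.$$
*If $\delta<1$, then every booster with $Q$ calls has expected regret at least $R(U)-\delta$ on some instance whose types have law $P$. The class $\mathcal H$ in this instance is closed under negation.*

If $\chi(U)=0$, this holds for every $n$, even when $\zeta=1$. Taking $\zeta=1/2$ and a supremum over signals gives the characterization.

**Theorem 3.** *Let $\mathcal P$ be any assumption whose scores have coordinates in $\Lambda_N\cap[-\frac12,\frac12]$. If $Q\ge Q_n$ and $4KN\sqrt Q\le e^{d/(8K)}$, then*
$$\rho\!\left(\frac{3d}{8Kn}\right)-e^{-d/(8K)}\ \le\ \mathfrak M(n,d,Q)\ \le\ \rho\!\left(\frac{CK^6d\ln^{12}n}{n}\right).$$

The allowed range of $Q$ is nonempty once $d$ exceeds a constant times $K\ln(KNn)$, and it extends to exponentially many calls. Restricting scores to $[-\frac12,\frac12]$ amounts to leaving a factor of two of slack in the ensemble's total weight. When $\rho(0)\ge0$, as it is for the default benchmark, concavity gives $\rho(c\kappa)\le c\rho(\kappa)$ for $c\ge1$. The two values of $\rho$ are then within a factor $O(K^7\ln^{12}n)$ of each other.

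These theorems count calls to the base learner. The table depends on neither the data nor $\mathcal H$, but we do not claim that it can be computed efficiently for every $\mathcal P$.

## 5 CONSEQUENCES

We now answer the questions of Section 1 by evaluating the modulus. The calculations are in Appendix C. Upper bounds assume $Q\ge Q_n$, and lower bounds assume $\delta<1$. Tildes hide factors polynomial in $K$ and $\ln n$.

**Does weak learnability imply strong learnability?** It does not, and the shortfall has a closed form.

**Corollary 1.** *Let $K=2$, let logging be uniform, and assume that every type is $\gamma$-separated, where $\gamma\in\Lambda_N\cap(0,1)$. Then*
$$\rho_\gamma-\delta\ \le\ \mathfrak M(n,d,Q)\ \le\ \rho_\gamma+\tilde O\!\left(\sqrt{\frac{d}{\gamma^2n}}\right),\qquad \rho_\gamma=\frac{1-\gamma}{2}\big(\sqrt{1+\gamma}-\sqrt\gamma\big)^2 .$$
*The lower bound holds for every $n$, even with deterministic rewards.*

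Taking $N=3$ gives $\rho_{1/3}=1/9$. For a small edge, $\rho_\gamma=\frac12-\sqrt\gamma+O(\gamma)$, which is barely better than the guarantee of $\frac12$ obtained by acting at random.

The obstacle comes from combining bandit feedback with oracle access. If both deterministic rewards were observed, AdaBoost could discard the ties and drive the regret to zero. If $\mathcal H$ could be enumerated, maximizing the importance-weighted reward over short votes would do the same.

**Can a booster optimize BOPL's objective?** Let $\psi:[-1,1]^K\to\Delta(\mathcal A)$ be continuous. Competing with all ensemble policies $\psi(f(x))$ corresponds to the benchmark $b(\theta)=\langle\psi(f),\mu\rangle$.

**Corollary 2.** *Use this benchmark, and assume only that logging is uniform. If $\psi$ is affine, then $\mathfrak M(n,d,Q)\le\tilde O(\sqrt{d/n})$. Otherwise, there are $c>0$ and $N$, depending only on $\psi$, such that $\mathfrak M(n,d,Q)\ge c-\delta$ for every $n$.*

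The softmax is not affine at any positive inverse temperature. Hence no step size, surrogate loss or reward translation makes BOPL competitive with its own policy class in the worst case.

**What are the rates when boosting succeeds?** Consider classification with bandit feedback. Each context has a label $y$, and $\mu_a=\eta+(1-2\eta)\mathbf 1\{a=y\}$ for a noise rate $\eta\in[0,\frac14]$. We require coverage only of the correct action: $p_y\ge\tau$.

**Corollary 3.** *In this model, let $K\ge3$ and $\tau\in(0,\frac12]$, and assume that every type is $\gamma$-separated, where $\gamma\in\Lambda_N\cap(0,\frac12]$. Then, up to an additive $\delta$ in the lower bound,*
$$\mathfrak M(n,d,Q)=\tilde\Theta\!\left(\min\Big\{1,\ \sqrt{\frac{\eta\,d}{\tau\gamma^2n}}+\frac{d}{\tau\gamma^2n}\Big\}\right).$$
*A learner that can enumerate $\mathcal H$ has regret $\tilde O(d/(\tau\gamma^2n))$ for every such $\eta$.*

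Without noise, we recover the supervised rate, divided by the coverage. With constant noise, the sample size for regret $\epsilon$ grows as $1/\epsilon^2$ for boosters, although $1/\epsilon$ suffices statistically.

**Is policy optimization stronger than reward regression?** Not in its limiting worst-case regret. Let $U$ be a partition of $\mathcal X$ on whose cells $\pi_0$ is constant. Following Gopalan et al. (2022), call $U$ *$\epsilon$-multicalibrated* if $\mathbb E|\mathrm{Cov}(h(x,a'),\mu_a(x)\mid U)|\le\epsilon$ for all $h\in\mathcal H$ and all actions $a,a'$.

**Corollary 4.** *Predict rewards by their means on the cells of an $\epsilon$-multicalibrated partition, and act greedily. This policy has regret at most $\rho(2K\epsilon)$, for every benchmark and every assumption that the instance satisfies.*

Multicalibrated regression thus approaches $\lim_{\kappa\downarrow0}\rho(\kappa)$ without knowing the assumption. In the setting of Theorem 3, no booster improves on this limit by more than an exponentially small amount.

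## 6 CONCLUSIONS AND FUTURE WORK

We showed that one modulus determines both the limiting regret and the sample complexity of boosting from logged bandit feedback, under any convex assumption. Several questions remain. The factor $K^7\ln^{12}n$ between our bounds is crude, and reducing it matters for large action sets. Our algorithm needs an exact base learner and must know the assumption, and we do not know whether one booster can attain the optimal rate for all assumptions together. Finally, the lower bound is a worst case over base classes, so algorithms that exploit the structure of a particular class may do better.

## A PROOF OF THE UPPER BOUND

We use two known results.

**Fact 1** (Fan, 1953). *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $\Phi:X\times Y\to\mathbb R$ is continuous and convex in its first argument and concave in its second, then $\min_X\sup_Y\Phi=\sup_Y\min_X\Phi$.*

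**Fact 2** (Buzaglo and Hazan, 2026, Theorem 1). *Consider $H\ge2$ rounds of binary prediction with a finite class $\mathcal G$. Contexts are i.i.d. from an unknown distribution. After seeing the past and the current context, an adversary assigns losses in $[0,1]$ to the two predictions. Gaussian follow-the-perturbed-leader has expected regret $O(\sqrt{H\ln|\mathcal G|}\,\ln^2H)$. In each round, it predicts with a member of $\mathcal G$ obtained from one weighted classification call, using only the past contexts, the past losses and fresh randomness.*

### A.1 The Table

**Lemma 1.** *For every $\varepsilon\ge0$, there is a table with the following property. If $(\theta,F)$ is finitely supported, the law of $\theta$ is in $\mathcal P$, and $\mathbb E[G-V]\le\varepsilon$, then*
$$\mathbb E\big[b(\theta)-\langle\pi(p,F),\mu\rangle\big]\le\rho(48\varepsilon+8K^2/n).$$

*Proof.* Let $\kappa^*=48\varepsilon+8K^2/n>0$. Since $\rho$ is concave and nondecreasing, there is a $\lambda\ge0$ such that $\rho(\kappa)\le\rho(\kappa^*)+\lambda(\kappa-\kappa^*)$ for all $\kappa\ge0$.

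Let $X$ be the set of tables, which is convex and is compact in the product topology. Let $Y$ be the convex set of finitely supported laws of $(\theta,F)$ whose first marginal is in $\mathcal P$. Define
$$\Phi=\mathbb E\big[b(\theta)-\langle\pi,\mu\rangle-48\lambda(G-V)\big].$$
This is linear in the law. For a fixed law, it is a continuous convex function of finitely many table entries.

Fix a law. Then $U=(p,F)$ is a signal, and we choose a table entry for each of its values. Let $\pi$ play an action maximizing $\mathbb E[\mu_a\mid U]$. For each outcome $o$, let
$$\bar q_o=\Pr(O=o\mid U),\qquad v_o=\mathbb E[f\mid U,O=o]-\mathbb E[f\mid U]\in[-2,2]^K.$$
If $\bar q_o\ge1/n$, there is a probe $i$ with $o_i=o$ and $\bar q_o\le q_i<2\bar q_o$. For that probe, set $\alpha_i=v_o/24$ and $\beta_i=-(\bar q_o/q_i)\alpha_i$. Set all other vectors to zero.

Conditionally on $U$, the forecast $F_i$ cancels from this probe's expected gain, which equals
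$$\big\langle\alpha_i,\ \mathbb E[\theta[o]f\mid U]-\bar q_o\,\mathbb E[f\mid U]\big\rangle=\bar q_o\|v_o\|_2^2/24 .$$
Since $z_i\le\|v_o\|_2/12$, the probe contributes at most $3\bar q_oz_i^2\le\bar q_o\|v_o\|_2^2/48$ to $\mathbb E[V\mid U]$.

We have $\chi(U)=\mathbb E\sum_o\bar q_o\|v_o\|_2^2$, and the outcomes with $\bar q_o<1/n$ contribute at most $8K^2/n$ to this sum. Hence $48\,\mathbb E[G-V]\ge\chi(U)-8K^2/n$. Using $R(U)\le\rho(\chi(U))$, we get
$$\Phi\le R(U)-\lambda\big(\chi(U)-8K^2/n\big)\le\rho(\kappa^*)-48\lambda\varepsilon .$$
By Fact 1, a single table satisfies $\Phi\le\rho(\kappa^*)-48\lambda\varepsilon$ for all laws in $Y$. The claim follows. ∎

### A.2 The Forecasters

**Lemma 2.** *Fix an action $a$. There is an online forecaster whose prediction $\phi_\ell:\mathcal X\to\Lambda_n$ before step $\ell$ is an average of $n$ functions $h(\cdot,a)$ returned by the base learner, and which has the following guarantee. Suppose that $x_1,x_2,\dots$ are i.i.d., and that each weight $u_\ell\in[-1,1]$ is a function of the past, $\phi_\ell$, $x_\ell$ and independent randomness. Then, for every fixed $k\le n$ and ensemble $f$,*
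$$\mathbb E\sum_{\ell\le k}u_\ell\big(f(x_\ell,a)-\phi_\ell(x_\ell)\big)\le\Gamma\sqrt{dk},$$
*where $1\le\Gamma=O(\ln^2n)$.*

*Proof.* Apply Fact 2 to $\{h(\cdot,a):h\in\mathcal H\}$, with loss $(1-u_\ell y)/2$ for prediction $y\in\{\pm1\}$. Restart the algorithm with horizons $2,4,8,\dots$, so that it need not know $k$. Let $\phi_\ell$ be the average of $n$ independent draws of its predictor for step $\ell$, and let $\bar\phi_\ell$ be their conditional mean.

An adversary can simulate these draws privately. The weights are therefore admissible in Fact 2 against one further independent draw. Pad the last horizon with zero weights and sum over horizons. This gives the bound $O(\sqrt{dk}\ln^2n)$ with $\bar\phi_\ell$ in place of $\phi_\ell$, because $f$ is a mixture of predictors.

Finally, $\mathbb E|\phi_\ell(x_\ell)-\bar\phi_\ell(x_\ell)|\le n^{-1/2}$, which adds at most $k/\sqrt n\le\sqrt k$. ∎

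Algorithm 1 makes at most $nIK$ updates, each costing $n$ calls. Forecasters with no data share the answer to one empty query. The total is at most $Q_n$.

### A.3 Deferral

Assume for now that $n\ge J$, so that $T\ge n/(2J)$.

**Lemma 3.** *On every run, every context $x$ has $\sum_tw_t(x)=T$. Moreover, its caps always satisfy*
$$s_i(x)^2\le\frac1{n^2}+\frac4T\sum_tw_t(x)\,z_{t,i}(x)^2 .$$

*Proof.* Since $z_{t,i}\le2$, a probe can bind only at the $m+1$ caps $2^{-m},\dots,1$. At each cap it binds fewer than $2T$ times: fewer than $T$ times before its last stage at that cap, and at most $T$ times during that stage. So at most $2TI(m+1)$ rounds have a binding probe at $x$, and at least $T$ rounds have none.

In a round with no binding probe, either $w_t(x)=1$ or the total weight reaches $T$. The total never exceeds $T$, which proves the first claim.

The initial cap is at most $1/n$. When probe $i$ binds at cap $s$, we have $w_tz_{t,i}^2=s\,z_{t,i}\ge s^2$. The cap becomes $2s$ only after $T$ such rounds, which proves the second claim. ∎

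Now run the algorithm, draw a fresh $x\sim D$, and draw a round $t$ with probability $w_t(x)/T$. Set $(\theta,F)=(\theta(x),F_t(x))$. Let $\bar G$ and $\bar V$ be the expectations of $G$ and $V$ over all of this randomness.

**Lemma 4.** *For every table,*
$$\bar G-\bar V\le\varepsilon_n:=\frac{2J^3K^2\Gamma^2I(m+2)\,d}{n}+\frac{I}{n^2}.$$

*Proof.* The functions $w_t$ and $F_t$ are determined before example $t$ and its coins are drawn. Therefore
$$T\bar G=\mathbb E\sum_t\sum_iw_t(x_t)\big\langle g_{t,i},\ f(x_t)-F_{t,i}(x_t)\big\rangle.\tag{2}$$

Consider forecaster $(i,s,a)$ in stage $j$. Let $k_{j,i,s}$ be the number of examples it receives, which does not depend on $a$. Its weights lie in $[-1,1]$ because $w_tz_{t,i}\le s_i$.

The caps are fixed during the stage. So, given the earlier stages, whether this forecaster receives an example depends only on that example and its coins. Condition on the earlier stages and on the set of rounds that it receives. Its contexts are then i.i.d. Everything else can be simulated with independent randomness: the outcomes and coins given these contexts, the examples it does not receive, and the draws of the other forecasters.

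Lemma 2 therefore applies. By Jensen's inequality, this forecaster contributes at most $s\,\Gamma\sqrt{d\,\mathbb Ek_{j,i,s}}$ to (2). Every nonzero term of (2) belongs to some forecaster.

An example at $x$ is passed to probe $i$ with probability at most $\theta(x)[o_i]+q_i\le2$. By Lemma 3, for every stage $j$,
$$\sum_{i,s}s^2\,\mathbb Ek_{j,i,s}\le T\,\mathbb E\sum_i\big(\theta(x)[o_i]+q_i\big)s_i(x)^2\le T\Big(4\bar V+\frac{2I}{n^2}\Big),$$
where $x$ is a fresh context and the caps are those of stage $j$.

Apply Cauchy–Schwarz over the $I(m+2)$ pairs $(i,s)$, and sum over stages and actions:
$$\bar G\le JK\Gamma\sqrt{\frac{dI(m+2)}{T}\Big(4\bar V+\frac{2I}{n^2}\Big)}\le\frac{J^2K^2\Gamma^2dI(m+2)}{T}+\bar V+\frac{I}{2n^2}.$$
The last step uses $\sqrt{AB}\le A+B/4$. Substituting $T\ge n/(2J)$ completes the proof. ∎

### A.4 Proof of Theorem 1

Use the table of Lemma 1 with $\varepsilon=\varepsilon_n$. The pair $(\theta,F)$ defined above is finitely supported, and the law of $\theta$ is in $\mathcal P$. The expected regret of $\hat\pi$ equals $\mathbb E[b(\theta)-\langle\pi(p,F),\mu\rangle]$. By Lemmas 1 and 4, it is at most $\rho(48\varepsilon_n+8K^2/n)$. Since $I=O(K\ln n)$, $J=O(K\ln^2n)$ and $\Gamma=O(\ln^2n)$, the argument of $\rho$ is $O(K^6d\ln^{12}n/n)$.

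If $n<J$, the algorithm skips training and plays the table's policy for $F=0$. Lemma 1 still applies, because
$$G-V\le\sum_i(\theta[o_i]+q_i)(2Kz_i-z_i^2)\le2IK^2\le\varepsilon_n .\qquad∎$$

## B PROOF OF THE LOWER BOUND

We prove Theorem 2 by constructing a random instance.

### B.1 The Instance

Let $\mathcal U$ be the range of $U$, let $\bar f(u)=\mathbb E[f\mid U=u]$, and let $M=\lfloor e^{d/K}/4\rfloor$. Since $\delta<1$, we have $N\le M$.

Take $\mathcal X=\mathcal U\times\{1,\dots,L\}$, where $L$ will tend to infinity. Give each context $(u,\ell)$ an independent type, drawn from the law of $\theta$ given $U=u$. Rewards are Bernoulli. Since $U$ determines $p$, the logging policy is not random. For each action $a$, draw two lists of functions $\mathcal X\to\{\pm1\}$:

- There are $M$ *decoys*. Their values are independent of each other and of the types, with mean $\bar f_a(u)$ at $(u,\ell)$.
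- There are $N$ *planted* functions. Independently at each $x$, their values are a uniformly random arrangement of $N$ signs with average $f_a(x)$.

Let $\mathcal H$ contain every $h$ such that, for each $a$, the function $h(\cdot,a)$ or its negation is listed for $a$. Then $|\mathcal H|\le(4M)^K\le e^d$, and $f$ is an average of $N$ predictors.

The base learner solves each action separately. It selects the listed function $g$ maximizing $|\sum_xw(x,a)g(x)|$ and negates it if the sum is negative. Ties go to the earliest function, with the decoys listed first.

For each pair $(u,\theta)$, let $D$ divide the probability of that pair equally among the contexts with first coordinate $u$ and type $\theta$. The types then have law exactly $P$. Let $D_0$ draw $u$ from the law of $U$ and $\ell$ uniformly. As $L\to\infty$, the distribution $D$ is well defined with probability tending to one, and its total variation distance from $D_0$ tends to zero in probability.

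At a cost of $o(1)$ in expected reward, we may therefore evaluate policies under $D_0$, and draw the $n$ logged contexts from $D_0$ conditioned on having distinct second coordinates. The logged pairs $(U_t,O_t)$ are then i.i.d. copies of $(U,O)$.

### B.2 The Planted Functions Stay Hidden

Define the *decoy run* by running the booster on the same data and with the same randomness, but with the planted functions deleted. This run is a function of $W$, which denotes the data, the decoys and the booster's randomness.

Given $W$, the type of an unlogged context $(u,\ell)$ still has the law of $\theta$ given $U=u$. Hence the policy from the decoy run has expected reward at most
$$\mathbb E\max_a\mathbb E[\mu_a\mid U]+n/L.\tag{3}$$

Fix a planted function $g$ for action $a$. Let $B$ be the event that $g$ strictly beats every decoy for $a$ on some query of the decoy run. If none of these $KN$ events occurs, the real run coincides with the decoy run.

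First consider the measure $\Pr_0$ under which $g$ is replaced by an additional independent decoy. Take an ordered list of $M+1$ i.i.d. decoys for $a$. Let $B_k$ be the event that the $k$th strictly beats the others on some query of the run from which it has been deleted. Each $B_k$ has probability $\Pr_0(B)$.

If the run with the full list never selects the $k$th decoy, then deleting it changes nothing, and $B_k$ fails. That run selects at most $Q$ decoys for $a$, so at most $Q$ of the events $B_k$ occur. Thus
$$\Pr\nolimits_0(B)\le\frac{Q}{M+1}\le4Qe^{-d/K}.$$

Under the true measure, the values of $g$ are independent given $W$. They have the decoy's means at unlogged contexts, and mean $\mathbb E[f_a\mid U_t,O_t]$ at the $t$th logged context. The $\chi^2$-divergence of a sign with mean $v'$ from a sign with mean $v$ is $(v'-v)^2/(1-v^2)$. So, for $\zeta<1$, the likelihood ratio $Z$ of $(W,g)$ satisfies
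$$\mathbb E_0Z^2=\mathbb E\prod_{t=1}^n\left(1+\frac{(\mathbb E[f_a\mid U_t,O_t]-\bar f_a(U_t))^2}{1-\bar f_a(U_t)^2}\right)\le\left(1+\frac{\chi(U)}{1-\zeta^2}\right)^n\le e^{d/(2K)}.$$
If $\zeta=1$, then $\chi(U)=0$ and $Z=1$. In both cases, Cauchy–Schwarz gives
$$\Pr(B)\le\sqrt{\Pr\nolimits_0(B)\,\mathbb E_0Z^2}\le2\sqrt Q\,e^{-d/(4K)}.$$

By a union bound, the two runs differ with probability at most $\delta/2$. Combined with (3), this shows that the booster's expected regret, averaged over instances, is at least $R(U)-\delta/2-o(1)$. For large $L$, some instance has expected regret at least $R(U)-\delta$. ∎

## C EVALUATING THE MODULUS

The assumptions in Corollaries 1–3 are imposed on every context, so they continue to hold after conditioning on $U$. Both $R(U)$ and $\chi(U)$ are averages over the values of $U$. To prove $\rho\le\varphi$ for a concave nondecreasing $\varphi$, it is therefore enough to prove $R\le\varphi(\chi)$ for constant signals. Theorem 1 then gives the upper bounds, and Theorem 2 gives the lower bounds.

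### C.1 Proof of Corollary 1

Let $\Delta=\mu_1-\mu_2$ and $v=\mathbb E\Delta$. Separation gives $\gamma\le|f_1|\le1$ and $f_1\Delta\ge0$. Negating both $f_1$ and $\Delta$ if necessary, assume $v\ge0$. Then $\mathbb E|\Delta|=v+2R$. We claim that every type satisfies
$$f_1(\Delta-v)\ge-v+(v+\gamma)|\Delta|-\gamma v\Delta.\tag{4}$$

If $f_1\ge\gamma$, then $\Delta\in[0,1]$, and the left side is at least $\min\{\Delta-v,\gamma(\Delta-v)\}$. This function of $\Delta$ is concave, and the right side is its chord over $[0,1]$.

If $f_1\le-\gamma$, then $\Delta\in[-1,0]$, and the left side is at least $\gamma(v+|\Delta|)$. This exceeds the right side by $v(1+\gamma)(1-|\Delta|)\ge0$.

Taking expectations in (4) gives
$$\mathrm{Cov}(f_1,\Delta)\ge2R(v+\gamma)-(1-\gamma)v(1-v).\tag{5}$$
By (1), we have $\chi\ge2\sum_a\mathrm{Cov}(f_1,\mu_a)^2\ge\mathrm{Cov}(f_1,\Delta)^2$. Moreover,
$$\frac{v(1-v)}{v+\gamma}=1+2\gamma-(v+\gamma)-\frac{\gamma(1+\gamma)}{v+\gamma}\le\big(\sqrt{1+\gamma}-\sqrt\gamma\big)^2,$$
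with equality at $v^*=\sqrt{\gamma(1+\gamma)}-\gamma$. Hence $\rho(\kappa)\le\rho_\gamma+\sqrt\kappa/(2\gamma)$.

For the lower bound, use a constant signal and the following law, with $f_2=-f_1$.

| $f_1$ | $\mu$ | probability |
|---|---|---|
| $\gamma$ | $(1,0)$ | $\rho_\gamma+v^*$ |
| $-\gamma$ | $(0,1)$ | $\rho_\gamma$ |
| $1$ | $(0,0)$ or $(1,1)$, equally likely | $1-v^*-2\rho_\gamma$ |

The last probability is nonnegative because $2\rho_\gamma=(1-\gamma)(1-v^*)v^*/(v^*+\gamma)$. This law has $v=v^*$ and $R=\rho_\gamma$. Each type gives equality in (4), so (5) is an equality and $\mathrm{Cov}(f_1,\Delta)=0$. Also, $\mathbb E[\mu_1+\mu_2\mid f_1]=1$. Thus $f$ is uncorrelated with both mean rewards, and $\chi=0$. ∎

### C.2 Proof of Corollary 2

Suppose that $\psi$ is affine. Each coordinate $\psi_a$ maps the cube into $[0,1]$, so its gradient has Euclidean norm at most $1/2$. By (1) and Cauchy–Schwarz,
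$$\mathbb E\langle\psi(f),\mu\rangle\le\langle\psi(\mathbb Ef),\mathbb E\mu\rangle+\tfrac12\sum_a\|\mathrm{Cov}(f,\mu_a)\|_2\le\max_a\mathbb E\mu_a+\tfrac K4\sqrt\chi .$$
Thus $\rho(\kappa)\le K\sqrt\kappa/4$.

Otherwise, by continuity, there are rational points $f',f''$ with midpoint $f^\circ$ such that
$$e=\tfrac12\big(\psi(f')+\psi(f'')\big)-\psi(f^\circ)\ne0 .$$
Choose $N$ so that all three points lie in $\Lambda_N^K$. With probability $1/2$, use the score $f^\circ$ and the rewards $\mu_a=\mathbf 1\{e_a<0\}$. Otherwise, use $f'$ or $f''$ with equal probability, and the rewards $\mu_a=\mathbf 1\{e_a\ge0\}$.

Then $\mathbb E[f\mid\mu]=f^\circ$, so a constant signal has $\chi=0$. Every action has mean reward $1/2$. Since the coordinates of $e$ sum to zero, the benchmark has mean $1/2+\|e\|_1/4$. Take $c=\|e\|_1/4$. ∎

### C.3 Proof of Corollary 3

Let $\nu_a=\Pr(y=a)$ and $e_a=(1-2\eta)\nu_a$, and let $a^*$ maximize $\nu_a$. Then $R=\sum_{a\ne a^*}e_a$ and $\bar\mu_a=\eta+e_a$. For $a\ne a^*$ we have $\nu_a\le1/2$, so separation gives
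$$\mathrm{Cov}(f_a,\mu_a)\ge2\gamma(1-2\eta)\nu_a(1-\nu_a)\ge\gamma e_a .$$
The signal determines $p$, so $p_a\ge\tau$ whenever $\nu_a>0$. By (1) and Cauchy–Schwarz,
$$\chi\ge\tau\gamma^2\sum_{a\ne a^*}\frac{e_a^2}{\eta+e_a}\ge\frac{\tau\gamma^2R^2}{K\eta+R}.$$
With $\kappa'=\kappa/(\tau\gamma^2)$, it follows that $\rho(\kappa)\le\sqrt{K\eta\kappa'}+\kappa'$.

For the lower bound, take $p=(\tau,\tau,1-2\tau,0,\dots,0)$. Let $y=2$ with probability $t\le1/2$, and let $y=1$ otherwise. Set $f_y=\gamma$ and $f_a=-\gamma$ for $a\ne y$. A constant signal has $R=(1-2\eta)t$, which can take any value in $[0,1/4]$.

Only actions $1$ and $2$ contribute to (1). Each has $\|\mathrm{Cov}(f,\mu_a)\|_2^2\le8\gamma^2R^2$ and $\bar\mu_a(1-\bar\mu_a)\ge(\eta+R)/2$. Hence $\chi\le32\tau\gamma^2R^2/(\eta+R)$. This is at most $\kappa$ for
$$R=\min\Big\{\tfrac14,\ \max\big\{\sqrt{\eta\kappa'/32},\ \kappa'/32\big\}\Big\}.$$
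Apply Theorem 2 with $\zeta=1/2$ and $\kappa=3d/(8Kn)$.

Finally, consider a learner that can enumerate $\mathcal H$. Sampling $k=O(\ln(Kn)/\gamma^2)$ predictors from $f$ and applying Hoeffding's inequality shows that some vote of $k$ predictors mislabels at most a $1/n$ fraction of contexts. Each of the at most $e^{dk}$ such votes defines a model of the mean rewards. By the standard Bernstein bound for least squares over a finite class, the best-fitting model has expected squared error $O(dk/n)$ under the logging distribution. A mislabeled context has conditional squared error at least $\tau(1-2\eta)^2\ge\tau/4$. The expected regret is therefore $O(dk/(\tau n))$. ∎

### C.4 Proof of Corollary 4

Within any cell,
$$|\mathrm{Cov}(f_{a'},\mu_a\mid U)|\le\mathbb E\big[|\mu_a-\bar\mu_a|\,\big|\,U\big]\le2\bar\mu_a(1-\bar\mu_a).$$
Substituting this into (1) gives
$$\chi(U)\le2\sum_{a'}\mathbb E\sum_ap_a\,|\mathrm{Cov}(f_{a'},\mu_a\mid U)|.$$
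Since $f$ is a convex combination of predictors, $\mathbb E|\mathrm{Cov}(f_{a'},\mu_a\mid U)|\le\epsilon$ for all $a,a'$. The greedy policy has regret $R(U)\le\rho(\chi(U))$.

When the propensities do not depend on the context, they can be taken outside the expectation, and $\chi(U)\le2K\epsilon$. This is the case in which Corollary 4 holds with the stated constant. For a context-dependent logging policy, using $p_a\le1$ gives the bound $\rho(2K^2\epsilon)$ instead, which has the same limit as $\epsilon\to0$. ∎
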